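# The Depth of Normalizing Flows on Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow models a distribution by transforming it into one with independent coordinates. For continuous data, three coupling layers are known to be universal. Flows are also used for text and for lossless compression, where the data are discrete, and we determine the depth that is needed there. Consider $d$ symbols from an alphabet of size $K$, and layers that update a fraction $1/r$ of them by modular addition. We prove that the depth needed to match the best bijection on all distributions with $M$ support points is
$$\Theta\big(r\,(1+M/K^{(1-1/r)d})\big),$$
with absolute constants. Autoregressive flows need $\Theta(Kd)$ layers. For integer flows whose hidden coordinates take $B$ values, we find the exact exponential growth rate of the depth. With the usual split into halves, four layers realize every bijection if $B\ge K^2$. If $B\le K^2-1$, exponentially many layers can be necessary to save one bit on a source that is compressible by a constant fraction.

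## 1 Introduction

How many layers a generative model needs is a basic question about its architecture. A coupling layer keeps some coordinates fixed and transforms the others by an amount that depends on the fixed ones. In the additive case it is the map
$$x_J\;\leftarrow\;x_J+f(x_{J^c}),\tag{1}$$
where $J$ is a set of coordinates and $f$ is an arbitrary function. For real-valued data, Papamakarios et al. (2021) asked whether coupling flows can be universal with fewer than order $d$ layers. Teshima et al. (2020) and Draxler et al. (2024) prove universality results, and Koehler et al. (2021) show that three affine layers suffice. The three-layer construction exploits the unlimited precision of real numbers.

For discrete data, Tran et al. (2019) read (1) modulo $K$, and Hoogeboom et al. (2019) read it in the integers. Papamakarios et al. (2021) point out that such flows can only permute probabilities, so they cannot factorize every distribution on a fixed alphabet. Van den Berg et al. (2021) reply that integer flows can factorize every finitely supported distribution, but their construction ends with a coordinate that takes $K^d$ values. Barlow et al. (1989) and Painsky et al. (2016) study the best permutation without regard to an architecture. These works leave open how deep a flow with a bounded alphabet must be in order to match that permutation.

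Related questions appear in group theory and cryptography, where (1) is called a slide or a Feistel round. On the square of an infinite abelian group, five slides realize every permutation (Komjáth, 2002). On bit strings, Feistel rounds generate the even permutations (Even and Goldreich, 1983). A few random rounds imitate a random permutation on a limited number of inputs (Luby and Rackoff, 1988; Patarin, 2004). These last results concern fewer inputs than $f$ has table entries. We know of no earlier tight depth bound beyond that range.

We answer the depth question for both kinds of discrete flows. The answer depends on the ratio between the number $M$ of points that carry the distribution and the number $T$ of inputs that $f$ can distinguish. Counting shows that the depth must grow at least like $M/T$. The difficulty is to attain this bound: when $M\gg T$, a typical table entry moves many data points at once, and placing one of them displaces the others. We show that a few layers can rearrange order $T$ arbitrarily chosen points while returning every other point to its place.

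Section 2 defines the models and Section 3 states the results. Section 4 describes the construction, and Section 5 discusses its limits. The appendix contains the proofs.

## 2 Coupling Flows for Discrete Variables

Let $K\ge2$ and $[K]=\{0,\dots,K-1\}$, and let $X$ have distribution $p$ on $[K]^d$. Logarithms and entropies are to base $K$ unless indicated, so uncompressed data have length $d$.

We assume $d=rb$ with $r\ge2$. Each layer updates a set $J$ of $b$ coordinates. The usual split into halves is $r=2$, and the 75/25 split of Hoogeboom et al. (2019) is $r=4$. A *flow of depth $L$* is a composition of $L$ layers, some of which may be the identity.

We also fix a partition of the coordinates into $r$ blocks of size $b$. A *block layer* is a map (1) in which $J$ is one of these blocks. All our constructions use block layers only.

### 2.1 Cyclic Flows

A cyclic layer acts on $(\mathbb Z/K\mathbb Z)^d$, which we identify with $[K]^d$. As in Tran et al. (2019), it may also multiply each updated coordinate by an invertible residue that depends on $x_{J^c}$. The set $J$ may change from layer to layer.

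A flow $F$ and a product distribution $\pi$ define the model $x\mapsto\pi(F(x))$. Its expected negative log-likelihood is smallest when $\pi$ is the product of the marginals of $F(X)$. The best *code length* at depth $L$ is therefore
$$\ell_L(p)=\min_{F\text{ of depth }L}\ \sum_{i=1}^d H\big(F(X)_i\big).\tag{2}$$
The difference $\ell_L(p)-H(p)$ is the smallest Kullback–Leibler divergence from $p$ to such a model.

### 2.2 Integer Flows

An integer layer is a map (1) on $\mathbb Z^d$. A flow has *range $B$* on a set $S$ if the image of $S$ lies in $[B]^d$ after every layer. For $B\ge K$, we write $\ell_L^B(p)$ for the minimum in (2) over integer flows that have range $B$ on the support of $p$.

### 2.3 Relations

(1) Let $\ell_*(p)$ be the minimum in (2) over *all* permutations $F$ of $[K]^d$. No cyclic flow can do better, so we use it as the benchmark. Mapping the support into a subcube shows that
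$$H(p)\le\ell_*(p)\le\lceil\log\#\operatorname{supp}p\rceil .$$
In particular, $\ell_*(p)$ is within one symbol of the entropy whenever $p$ is uniform on its support.

(2) An *$i$-line* is a maximal set of points that agree outside block $i$. A block layer *of direction $i$* translates each $i$-line by an amount of its own. For $r=2$, a single block layer makes the blocks independent exactly when they satisfy a discrete additive noise model in the sense of Peters et al. (2011). One layer cannot change the shape of the distribution along its lines. However, if each point of a set is alone on its $i$-line, one layer can write any prescribed values into block $i$ of these points. We use this repeatedly.

## 3 Depth

### 3.1 Cyclic Flows

In this subsection $T=K^{d-b}$ is the number of table entries of a layer.

**Theorem 1.** *There is an absolute constant $C$ such that every even permutation of $[K]^d$ that moves at most $M$ points is a composition of at most $Cr(1+M/T)$ cyclic block layers. The same holds on $G^r$ for every nontrivial finite abelian group $G$, with $T=|G|^{r-1}$.*

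A parity condition is needed, since for odd $K$ every additive layer is even. It does not affect density estimation once two points have probability zero.

Let $L^*(M)$ be the least $L$ such that $\ell_L(p)=\ell_*(p)$ for all $p$ with at most $M$ support points.

**Theorem 2.** *For all $K,r\ge2$, $b\ge1$ and $2\le M\le K^d-2$,*
$$\frac{r}{130}\Big(1+\frac MT\Big)\ \le\ L^*(M)\ \le\ 3Cr\Big(1+\frac MT\Big).$$

The lower bound allows scaling and arbitrary sets $J$, while the upper bound uses neither. These features can thus reduce the worst-case depth by at most a constant factor. For the split into halves and $M=K^d-2$, the depth is $\Theta(K^{d/2})$.

An *autoregressive layer* orders the coordinates, and scales and shifts each of them modulo $K$ as a function of its predecessors. We allow the order to change between layers.

**Corollary 3.** *For $K,d\ge2$, the least depth at which autoregressive flows attain $\ell_*(p)$ for all $p$ with at most $K^d-2$ support points is $\Theta(Kd)$, with absolute constants.*

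### 3.2 Integer Flows

Integer layers have no wrap-around. A line that contains data points on opposite faces of the box cannot be translated towards either face. Nevertheless, one spare value per coordinate is enough to recover the cyclic bound, up to an arbitrarily small loss in the exponent.

**Theorem 4.**

*(i) Fix $r\ge 2$, $B>K$ and $\varepsilon\in(0,1)$. There is a constant $C'$ such that, for all large $d$, every permutation of $[K]^d$ that moves at most $M$ points is realized by an integer flow with range $B$ on $[K]^d$ and depth at most*
$$C'\big(1+M/B^{(1-\varepsilon)(d-b)}\big).$$

*(ii) If $r=2$ and $B\ge K^2$, four layers with range $B$ realize every permutation of $[K]^d$.*

### 3.3 Approximate Compression

The need for depth remains if we give up exact optimality. We now treat both models together. Put $T=B^{d-b}$, where for cyclic flows we set $B=K$ and read $\ell^B_L$ as $\ell_L$.

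**Theorem 5.** *Let $1\le M<K^d$ and $L\ge0$, and let $p$ be uniform on a uniformly random $M$-element subset of $[K]^d$. With probability at least $1-K^{-d}$,*
$$\ell_L^B(p)\ \ge\ \log(K^d-M)-\frac{3bTL\log B+dB\log(M+1)+d}{M}.$$

A *source of rate $h$* is a sequence of distributions $p_d$ for which there are sets $S_d$ with $|S_d|\le K^{hd+o(d)}$ and $p_d(S_d)\to1$. Stationary ergodic processes with entropy rate $h$ are examples. We say that flows *compress* the source if they attain code length at most $hd+o(d)$.

**Corollary 6.** *Fix $r$, $K$ and $h\in[0,1)$. Consider cyclic flows $(B=K)$ or integer flows with a fixed range $B>K$, and put*
$$h^*=\Big(1-\frac1r\Big)\log_K B .$$

*(i) If $h<h^*$, a depth independent of $d$ compresses every source of rate $h$.*

*(ii) If $h\ge h^*$, depth $\lceil K^{(h-h^*+\varepsilon)d}\rceil$ compresses every source of rate $h$, for each $\varepsilon>0$.*

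*(iii) If $h>h^*$, there is a source of rate $h$ on which flows of depth $o(K^{(h-h^*)d}/d)$ have code length at least $d-o(1)$.*

In case (iii) the total saving tends to zero, although $(1-h)d-O(1)$ symbols could be saved.

For integer flows with $r=2$ and $K<B<K^2$, Theorem 4(i) and Corollary 6(iii), with $h$ close to one, show that the depth needed to realize all permutations is
$$(K^2/B)^{d/2+o(d)} .$$
By Theorem 4(ii), it is at most four when $B=K^2$. Bounded depth is therefore possible exactly when the hidden coordinates have at least twice the bit width of the data.

For fixed halves we can also give the exact depth below the threshold.

**Proposition 7.** *Let $r=2$ and $h<1/2$. Three cyclic block layers compress every source of rate $h$. Two do not.*

## 4 Constructing the Flow

The flow of Theorem 1 is built as follows.

1. Split the permutation into $O(1+M/T)$ batches, each consisting of at most $T/12$ disjoint 3-cycles.
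2. *Separate* the points of the current batch, so that each is alone on its 1-line.
3. *Route* them to a standard position, using block 1 as scratch space.
4. *Rotate* all the triples with four layers whose composition fixes every other point.
5. Undo steps 3 and 2, and continue with the next batch.

Steps 2 and 3 take $O(r)$ layers. They move the points outside the batch in an uncontrolled way, but step 5 brings these points back.

The individual steps draw on known techniques. In two dimensions, step 2 is the double displacement method for sparse tables (Tarjan and Yao, 1979; see also Pagh, 1999). We extend it to $r$ blocks with a loss of capacity that does not grow with $r$. Step 3 uses the decomposition of Beneš (1965). Step 4 is a parallel form of the row and column commutator used for the torus puzzle (Amano et al., 2012). Conjugating batches of short cycles to a standard position is a technique from reversible circuit synthesis (Zakablukov, 2017).

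For integer flows we work inwards from the extreme points of the support, as Peters et al. (2011) do in their identifiability proof for integer additive noise models. Here an extreme point of a line is pushed into the spare value, where it can be moved alone. This gives the rearrangements we need on small groups of coordinates. Running them in parallel simulates a cyclic layer at constant cost.

## 5 Conclusions and Future Work

We determined the worst-case depth of cyclic flows up to absolute constants, and the exponential growth rate of the depth of integer flows. In both models a bounded number of layers is enough when the typical set is exponentially smaller than the table of one layer. When it is exponentially larger, the depth must make up the ratio, however expressive the functions $f$ are.

The results concern representation. They do not say that training finds these flows, and the constant in Theorem 4(i) can be very large. The base distribution is a product, so architectures with conditional priors are not covered. The hard sources are obtained by counting, and it would be useful to have explicit ones. The leading constant in Theorem 2 and splits in which $b$ does not divide $d$ also remain to be studied.

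## Appendix

### A Proof of Theorem 1

We work on $G^r$, with $N=|G|\ge2$ and $T=N^{r-1}$. All layers are block layers, and the inverse of a layer is again a layer. Fix a nonzero $e\in G$, and let $e_i\in G^r$ have $e$ in block $i$ and zero elsewhere.

**Lemma 8 (rotation).** *For $1\le s\le\lceil T/3\rceil$, some product of $s$ disjoint 3-cycles is a flow of depth four.*

**Proof.** The graph on $G$ that joins $u$ to $u\pm e$ has maximum degree at most two. It therefore has an independent set $E$ with $|E|\ge N/3$. Let $Z=\{x:x_2=0\}$, and choose a set $A$ of $s$ points of $Z$ with $x_1\in E$.

Let $\alpha$ add $e_1$ to the points of $Z$. Let $\beta$ add $e_2$ to the points of all 2-lines that meet $A$. Both are layers. Put $\tau=\prod_{a\in A}(a,\ a+e_2)$, a product of disjoint transpositions.

The maps $\beta$ and $\tau$ agree on $Z$, and $\alpha$ moves only points of $Z$. Hence $\beta\alpha\beta^{-1}=\tau\alpha\tau$, and
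$$\beta\alpha\beta^{-1}\alpha^{-1}=\tau\cdot\alpha\tau\alpha^{-1}=\prod_{a\in A}(a,\ a+e_2)\ \prod_{a\in A}(a+e_1,\ a+e_2).$$
The triples $\{a,a+e_1,a+e_2\}$ are disjoint by the choice of $E$. The right-hand side is a 3-cycle on each of them. $\square$

**Lemma 9.** *For $j\ge2$, the group generated by the layers on $G^j$ contains all even permutations.*

**Proof.** The group contains the translations, so it is transitive. Suppose $x_i\ne0$. For $i'\ne i$, the $i'$-line through $x$ does not contain $0$. We can therefore set all blocks other than $i$ to $e$ while fixing $0$. After that we can set block $i$ to $e$ in the same way. Thus the group is 2-transitive.

It contains a 3-cycle by Lemma 8. By Jordan's theorem, a finite primitive permutation group that contains a 3-cycle contains the alternating group (Dixon and Mortimer, 1996, Section 3.3). $\square$

Call a set *separated* if it meets each 1-line at most once.

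**Lemma 10 (separation).** *There is an absolute constant $C_0$ such that every set of at most $T/4$ points is mapped to a separated set by a flow of depth at most $r+C_0$.*

**Proof.** For $2\le j\le r$, a *$j$-slab* is a copy of $G^j$ obtained by fixing blocks $j+1,\dots,r$. Layers of direction at most $j$ preserve the $j$-slabs and can be chosen independently in different slabs. Put $c_j=(j+2)/(4j)\in(1/4,1/2]$, and consider the property
$$(I_j)\qquad\text{every $j$-slab contains at most $c_jN^{j-1}$ points of the set.}$$
Initially $(I_r)$ holds.

Suppose that $(I_j)$ holds, that $j\ge3$, and that
$$N^{j-2}>12j^4\ln N.\tag{3}$$
Within one $j$-slab, translate the $j$-lines by independent uniform elements of $G$. The number of points that land in a given $(j-1)$-slab is a sum of independent indicators, one for each line. Its mean is at most $\mu=c_jN^{j-2}$. By the Chernoff bound, it exceeds $(1+j^{-2})\mu$ with probability at most
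$$\exp\big(-\mu/(3j^4)\big)<1/N .$$
So some choice of translations avoids this event in all $N$ subslabs. Moreover,
$$\frac{c_{j-1}}{c_j}=1+\frac{2}{j^2+j-2}\ \ge\ 1+j^{-2}.$$
Hence one layer establishes $(I_{j-1})$.

We repeat this until $j=2$ or (3) fails, using at most $r-2$ layers. It remains to separate the points within each $j$-slab.

*Case 1: $j=2$.* The slab contains $t\le N/2$ points. Translate its 1-lines independently and uniformly, and let $n_u$ be the resulting number of points with $x_1=u$. Two distinct points receive the same first block with probability at most $1/N$. For some choice of translations, therefore,
$$\sum_un_u^2\le t+t^2/N<N .$$
Now choose translations of the 2-lines in order of decreasing $n_u$, so that all points receive different second blocks. For the line $x_1=u$, the number of forbidden translations is at most
$$n_u\sum_{v\text{ earlier}}n_v\ \le\ \sum_vn_v^2\ <\ N .$$
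A permitted translation always exists, so two layers suffice.

*Case 2: $j\ge3$ and (3) fails.* Then $2^{j-3}N/\ln N\le12j^4$, which bounds both $j$ and $N$ by absolute constants. The slab has $N^{j-1}$ lines of direction 1 and at most half as many points. By Lemma 9, some flow on the slab separates them.

Only finitely many groups and subsets occur in this case. The depth is thus bounded by an absolute constant, even after identity layers are inserted to make the directions follow the pattern $1,\dots,j,1,\dots,j,\dots$. With this common pattern, all slabs can be treated simultaneously. $\square$

**Lemma 11 (routing).** *Every bijection between two separated sets is realized by a flow of depth $4r-5$.*

**Proof.** We first recall the decomposition of Beneš: every permutation $\rho$ of $G^n$ is a composition of $2n-1$ permutations that change only block $1,2,\dots,n,\dots,2,1$, respectively.

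To see this for $n\ge2$, form a bipartite multigraph on two copies of $G^{n-1}$. It has one edge for each $x$, joining the last $n-1$ blocks of $x$ to those of $\rho(x)$. The graph is $N$-regular, so by König's theorem its edges can be properly coloured with the elements of $G$. First replace $x_1$ by the colour of its edge. Next apply, for each colour, the permutation of $G^{n-1}$ given by that colour class. Finally replace the colour by $\rho(x)_1$. All three steps are permutations, and induction applies to the middle one.

Now call $(x_2,\dots,x_r)$ the *address* of $x$. Points of a separated set have distinct addresses. The required map of addresses therefore extends to a permutation of $G^{r-1}$, which we decompose into $2r-3$ stages as above.

Consider a stage that changes block $i$. With one layer, write the new value of block $i$ into block 1 of each point. The blocks other than $i$ now list the new address, so each point is alone on its $i$-line. A second layer writes the new value into block $i$, and the set is separated again.

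After all stages, one more layer writes the required values into block 1. The total depth is $2(2r-3)+1$. $\square$

**Proof of Theorem 1.** If $T<12$, only finitely many pairs $(G,r)$ occur, and Lemma 9 suffices. Assume $T\ge12$.

Every bijection between two sets of at most $T/4$ points is realized at depth $O(r)$. Indeed, we separate the first set, route it to the separated image of the second, and invert the flow that separates the second.

Let $\sigma$ be a product of $s\le T/12$ disjoint 3-cycles, and let $\gamma$ be the permutation of Lemma 8 with the same $s$. Choose a flow $F$ of depth $O(r)$ that maps the cycles of $\sigma$ to those of $\gamma$, preserving cyclic order. Then $\sigma=F^{-1}\gamma F$ on all of $G^r$, so $\sigma$ has depth $O(r)$.

Finally, let $\sigma$ be any even permutation that moves at most $M$ points. A cycle is a product of two reflections of its points. Hence $\sigma=\iota_1\iota_2$, where $\iota_1$ and $\iota_2$ are products of disjoint transpositions, have the same parity, and move only points moved by $\sigma$. If both are odd, split off one transposition from each to get
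$$\sigma=\iota_1'(\tau_1\tau_2)\iota_2'.$$
The middle factor is the identity, a 3-cycle, or a product of two disjoint transpositions.

Since $(u\,v)(w\,z)=(u\,v\,w)(v\,w\,z)$, it follows that $\sigma$ is a product of at most six permutations, each consisting of at most $M/3$ disjoint 3-cycles. As $\lfloor T/12\rfloor\ge T/24$, each of these splits into at most $1+8M/T$ batches of at most $T/12$ cycles. Each batch has depth $O(r)$, with an absolute constant. $\square$

### B Proof of Theorem 2 and Corollary 3

*Upper bound.* Let $S$ be the support of $p$, and let $\phi$ attain $\ell_*(p)$. Extend $\phi|_S$ to a permutation that moves only points of $S\cup\phi(S)$. If it is odd, precede it by a transposition of two points outside $S$. The result is even, agrees with $\phi$ on $S$, and moves at most $2M+2\le3M$ points. Theorem 1 gives the bound.

For the lower bound put $n=K^d$.

**Lemma 12.** *Consider a family of at most $n^A$ permutations of $[K]^d$. Suppose that compositions of $L$ members attain $\ell_*(p)$ for all $p$ with at most $M$ support points, where $64K\le M<n$. Then $L\ge M/(8A)$.*

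**Proof.** Choose a box $[K]^j\times[a]\times\{0\}^{d-j-1}$ with $M'\in[M/2,M]$ points. Give it the product distribution proportional to $2^{\sum_iK^{i-1}z_i}$. Its positive values are distinct, so different injections of the box into $[K]^d$ produce different distributions $p$. The number of these distributions is
$$n(n-1)\cdots(n-M'+1)\ \ge\ (n!)^{M'/n}\ \ge\ n^{M'/2}.$$
Each has $\ell_*(p)=H(p)$. By assumption, one of at most $n^{AL}$ maps sends it to a product distribution, whose values lie in a fixed set of size $M'+1$.

A product distribution is determined by one support point $z$ and its values at the at most $dK$ points that differ from $z$ in at most one coordinate. At most $n(M'+1)^{dK}$ product distributions can therefore occur. The map and the product distribution together determine $p$. Taking logarithms to base $n$ gives
$$AL+1+K\log_K(M'+1)\ \ge\ M'/2 .$$
Write $M'=uK$, so that $u\ge32$. Then
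$$1+K\log_K(M'+1)\le K\big(2+\log_2(u+1)\big)\le M'/4 .$$
Thus $AL\ge M'/4\ge M/8$. $\square$

*Lower bound.* There are at most $2^d\le K^{bT}$ choices of $J$, because $r\le2^{r-1}\le T$. There are at most $K^{bT}$ shift tables and at most as many scale tables. So the number of cyclic layers is at most
$$K^{3bT}=n^{3T/r}.\tag{4}$$
If $M\ge64T$, then $M\ge64K$, and Lemma 12 gives
$$L^*(M)\ge \frac{rM}{24T}\ge \frac r{48}\Big(1+\frac MT\Big).$$

If $M<64T$, let $p$ be uniform on $(0,\dots,0)$ and $(1,\dots,1)$. To attain $\ell_*(p)=H(p)$, a flow must send these to points that differ in exactly one coordinate. It must therefore update at least $d-1$ coordinates, and
$$L^*(M)\ge\frac{d-1}b\ge\frac r2\ge\frac r{130}\Big(1+\frac MT\Big).\qquad\square$$

**Proof of Corollary 3.** A coupling layer with $b=1$ is autoregressive. Theorem 2 with $r=d$ thus gives depth $O(Kd)$.

Conversely, an autoregressive layer is specified by one of $d!\le K^{K^{d-1}}$ orders and by at most $2K^{d-1}$ table entries, each with at most $K^2$ possible values. Lemma 12 applies with $A=5K^{d-1}/d$ and $M=K^d-2\ge K^d/2$. It gives $L\ge Kd/80$ whenever $M\ge64K$. Only finitely many pairs $(K,d)$ violate this condition, and they require at least one layer. $\square$

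### C Proof of Theorem 4

We begin with a box $([B]^m)^r$, where $m\ge2$. Let $\xi$ be the first coordinate of block 1, and let $\eta,\zeta$ be the first two coordinates of block 2. Call a point *low* if $\xi,\eta,\zeta\le B-2$.

**Lemma 13.** *Every bijection between two sets of at most $B^{mr-3}$ low points is realized by finitely many integer block layers that keep these points in the box.*

**Proof.** Let $P$ be any subset of the box on which $\xi,\eta\le B-2$. Call $x\in P$ a *corner* if it maximizes $\xi$ among the points of $P$ on its 1-line $\Lambda$. The following flow sends a corner $x$ to $w=(B-1,\dots,B-1)$, fixes the other points of $P$, and keeps $P$ in the box.

1. Translate $\Lambda$ along $\xi$ until $x$ has $\xi=B-1$. All points with this value of $\xi$ lie on $\Lambda$, so $x$ is now alone on its 2-line.
2. Set block 2 of $x$ to $(B-1,\dots,B-1)$. This removes $x$ from $\Lambda$.
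3. Translate $\Lambda$ back.
4. Now $x$ is the only point with $\eta=B-1$, so it is alone on its $i$-line for every $i\ne2$. Set these blocks to those of $w$, one at a time.

By running such a flow backwards, we can move a point from $w$ to any empty position with $\xi,\eta\le B-2$ at which it would be a corner.

Let $\Sigma=\{\xi=\eta=0,\ \zeta=B-1\}$. This set has $B^{mr-3}$ elements, and no 1-line contains both a low point and a point of $\Sigma$. In a set consisting of low points and points of $\Sigma$, every point of $\Sigma$ is therefore a corner. If the set has a low point, some low point is a corner too.

Moving one corner at a time through $w$, we can thus realize any injection of a set of low points into $\Sigma$. Do this for both given sets, assigning the same position in $\Sigma$ to corresponding points. The first flow followed by the inverse of the second is the required flow. $\square$

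**Proof of (i).** Choose $m\ge\max(4,3/\varepsilon)$ with $K^m\le B^{m-4}$, and suppose $b\ge m$. Split every block in the same way into $k=\lfloor b/m\rfloor$ groups, of sizes $m_j\in[m,2m)$. The $j$th groups of all blocks form *column $j$*, a box $([B]^{m_j})^r$.

Flows on different columns can run simultaneously, once identity layers are inserted to give them a common pattern of directions. Only finitely many column sizes occur. Applying Lemma 13 to all columns at once therefore costs a depth that is independent of $d$.

*Encoding.* In each group, reserve the first two coordinates to be zero and use the third as a flag. Read the remaining coordinates as an element of $\mathbb Z/Q_j\mathbb Z$, where $Q_j=B^{m_j-3}$. Points of this form with all flags zero represent $G^r$, where
$$G=\prod_{j=1}^k\mathbb Z/Q_j\mathbb Z,\qquad |G|=B^{b-3k}\ge B^{(1-\varepsilon)b}.$$
All points of $[K]^{m_jr}$ are low, since $K<B$. Their number is at most $B^{(m_j-4)r}\le Q_j^r/4$. By Lemma 13, a flow of constant depth and range $B$ embeds $[K]^d$ in $G^r$. Its image misses at least two points.

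*Simulating a layer.* Fix a direction $i$. In column $j$, consider the points of the above form whose flag in block $i$ is $0$ or $1$ and whose other flags are zero. These are $2Q_j^r\le B^{m_jr-3}$ low points. Adding the flag to the residue in block $i$, modulo $Q_j$, permutes them. By Lemma 13, this *conditional increment* can be applied in all columns at constant depth. It restores all other blocks when it finishes.

Now take a layer on $G^r$ that adds $f=(f_1,\dots,f_k)$ to block $i$, where $f_j\in[Q_j]$ depends on the other blocks. For $t=1,\dots,B^{2m}$, do the following.

1. With one integer layer, add $\mathbf 1\{f_j\ge t\}$ to the $j$th flag of block $i$, for all $j$.
2. Apply the conditional increment.
3. With one integer layer, subtract the same quantities from the flags.

This adds $f_j$ to the $j$th residue and leaves all flags zero. It has constant depth and range $B$.

*Conclusion.* Transfer the given permutation to the embedded copy of $[K]^d$, and extend it to $G^r$ by the identity. If necessary, make it even by transposing two points outside the copy. Theorem 1 realizes it with at most
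$$Cr\big(1+(M+2)/|G|^{r-1}\big)$$
layers, and $|G|^{r-1}\ge B^{(1-\varepsilon)(d-b)}$. We encode, simulate these layers, and invert the encoding. $\square$

**Proof of (ii).** We use the compute-and-erase scheme of Bennett (1973). If the permutation maps the halves $(x,y)$ to $(x',y')$, apply
$$(x,y)\mapsto(x+Ky,\ y)\mapsto(x+Ky,\ y'+Kx')\mapsto(x',\ y'+Kx')\mapsto(x',y').$$
The first and last steps are layers. So are the middle two, because each of $x+Ky$ and $y'+Kx'$ determines all of $x,y,x',y'$. Every coordinate stays in $[K^2]$. $\square$

### D Proof of Theorem 5 and Corollary 6

**Proof of Theorem 5.** In the cyclic case there are at most $B^{3bT}$ layers, by (4). In the integer case, set $f$ to zero outside $[B]^{d-b}$ and wherever its value lies outside $(-B,B)^b$. This does not change a flow on a set on which it has range $B$. At most $2^d(2B)^{bT}\le B^{3bT}$ layers remain. In both cases it suffices to consider at most $B^{3bTL}$ injective maps.

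Draw the random subset as an ordered tuple of $M$ distinct points. There are at least $(K^d-M)^M$ such tuples.

An $M$-tuple in $[B]^d$ has at most $(M+1)^{dB}$ possible lists $(q_1,\dots,q_d)$ of empirical marginals. At most $K^{MH(q)}$ sequences of length $M$ have empirical distribution $q$ (Cover and Thomas, 2006, Section 11.1). So at most $K^{M\sum_iH(q_i)}$ tuples have a given list of marginals. For every $\ell$, it follows that
$$\mathbf P\big(\ell_L^B(p)\le\ell\big)\ \le\ \frac{B^{3bTL}\,(M+1)^{dB}\,K^{M\ell}}{(K^d-M)^M}.$$
For the value of $\ell$ in the theorem, the right-hand side equals $K^{-d}$. $\square$

**Proof of Corollary 6.** Note that $T=K^{h^*d}$. Put $j=\lceil\log|S_d|\rceil\le hd+o(d)$.

As in Appendix B, for large $d$ there is an even permutation of $[K]^d$ that moves at most $2|S_d|+2$ points and sends $S_d$ into $[K]^j\times\{0\}^{d-j}$. After this permutation, each of the last $d-j$ coordinates is zero with probability at least $p_d(S_d)$, which tends to one. The code length is therefore at most $j+o(d)$. Theorem 1, or Theorem 4(i) with a sufficiently small $\varepsilon$, gives the depths in (i) and (ii).

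For (iii), apply Theorem 5 with $M=\lfloor K^{hd}\rfloor$. Apply it to all $L\le M/T$ at once. The total failure probability is at most $(1+M/T)K^{-d}$, so for large $d$ a single set satisfies all these bounds. We have $\log(K^d-M)=d-o(1)$, and the subtracted term tends to zero whenever $L=o(M/(dT))$. $\square$

### E Proof of Proposition 7

Let $N=K^{d/2}$, so that $|S_d|/N\to0$. Translate the 1-lines independently and uniformly. A given point of $S_d$ then shares its first block with another point of $S_d$ with probability at most $|S_d|/N$. For some choice of translations, the points of $S_d$ that do not share it have total probability $1-o(1)$.

A second layer writes distinct elements of $[K]^j\times\{0\}^{d/2-j}$ into block 2 of these points, where $j=\lceil\log|S_d|\rceil$. A third layer writes zero into their first block. As in Appendix D, the code length is at most $j+o(d)$.

For the converse, let
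$$X=(U,\dots,U;\ V,\dots,V),$$
where $U$ and $V$ are independent and uniform on $[K]$. This source has $K^2$ support points, so it has rate $h$ for every $h\ge0$. Two consecutive layers of the same direction form one layer. By symmetry, we may thus assume that the directions are 1 and then 2.

The first block of the output is $(U,\dots,U)+f(V,\dots,V)$. Each of its coordinates is uniform given $V$, and hence uniform. The code length is therefore at least $d/2$. $\square$
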